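# Orthogonalization in Singular Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman orthogonalization is usually justified by showing that nuisance estimates converge faster than $n^{-1/4}$. Such rates are generally unavailable when the nuisance parameter is partially identified, constrained, and enters nonlinearly. I show that they are not needed. In every real-analytic moment model with a finite information bound for the parameter of interest, I give an estimator that is $\sqrt n$-asymptotically normal with variance no larger than that bound. No rank, convexity, or uniqueness condition is imposed on the nuisance parameter. In polynomial and other subanalytic families, I also give a uniform Berry–Esseen bound: each distribution has a bounded number of critical sample sizes, and the error of the normal approximation decays polynomially away from them. Lower bounds show that a finite information bound is necessary for honest $\sqrt n$ inference, that critical sample sizes cannot be eliminated, and that analyticity cannot be weakened to infinite differentiability. One application is a Synthetic Control Estimator that needs no instruments and only an upper bound on the number of factors.

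## 1 Introduction

The Synthetic Control Estimator (SCE) of Abadie et al. (2010) compares a treated unit with a weighted average of control units. Fry (2025) observes that the weights are an awkward nuisance parameter. They lie in a simplex, there may be many of them, and they can be partially identified while the average treatment effect on the treated (ATT) is point-identified. Fry's method selects nuisance values that nearly solve both the moment conditions and an orthogonality condition, and then applies a $t$-test. This raises a general question. When does a point-identified parameter admit normal inference at the $\sqrt n$ rate, if nothing is known about the identification of the nuisance parameter?

Fry's analysis gives sufficient conditions when the moments are linear. For nonlinear moments, it requires a convex identified set, strong identification of that set, and nuisance rates faster than $n^{-1/4}$. The rate obtained there with the recommended penalty is slower than this. In singular models, such as factor models with too many factors, even the best uniform rate can be $n^{-1/4}$ or worse.

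My starting point is that Fry's feasible set consists of approximate critical points of a Lagrangian, and that the value of this Lagrangian is the bias of the orthogonalized estimator. An analytic function is very close to a critical value wherever its gradient is small, even at points relatively far from any critical point. The bias can therefore be bounded without any rate for the nuisance estimates. This leads to three results.

First, whenever the information bound $V^*$ is finite, a recursive orthogonalized estimator is asymptotically normal with variance at most $V^*$. If $V^*$ is infinite, no honest confidence set shrinks at the $\sqrt n$ rate.

Second, the normal approximation is uniform apart from a bounded number of scales. Each distribution in a subanalytic family with bounded identification constant has critical sample sizes $n_1,\dots,n_N$ such that the $t$-statistic satisfies

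$$\sup_x|P(T_n\le x)-\Phi(x)|\le C\Big(n^{-1/8}+\max_{i\le N}\min\{n/n_i,\,n_i/n\}^{c}\Big),$$

where $C$, $c>0$, and $N$ do not depend on the distribution. If $J$ control weights enter linearly, only a factor $\sqrt{\log J}$ is added. No uniformly $\sqrt n$-consistent estimator can remove the second term.

Third, Fry's regularized estimator and fixed-smoothing test remain valid for dependent data in analytic models of fixed dimension, without the convexity, strong identification, and rate conditions.

Existing normality results with non-unique nuisance parameters mostly use linear structure. Zhang et al. (2023) and Bennett et al. (2023) study linear inverse problems. The closest work is Voronin (2025), who obtains pointwise normal inference for any bounded, feasible linear program, using sample splitting and the same Lagrangian estimating function. That argument selects one of finitely many faces of a polytope. For nonlinear moments, Chernozhukov et al. (2018) use $n^{-1/4}$ rates, which Mackey et al. (2018) and Bonhomme et al. (2026) relax through higher-order orthogonality. Fry (2026) treats boundaries uniformly under a nonsingular Hessian. When rank conditions fail, the usual statistics have nonstandard limits (Sargan, 1983; Dovonon and Renault, 2013). The robust tests of Chaudhuri and Zivot (2011) and Andrews and Cheng (2012) are complementary to mine, since they control size under weak identification through projection or model-specific critical values.

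I borrow two main tools. Recursive estimation with inverse standard deviation weights is due to Luedtke and van der Laan (2016, 2018), who apply it to non-unique maximizers. The gradient inequality for a single function is due to Łojasiewicz (1963), with extensions by Kurdyka (1998) and Bolte et al. (2007). Its exponent is uniform over polynomials of a given degree (D'Acunto and Kurdyka, 2005), but its constant and neighborhood are not. I build on Kurdyka's curve-length argument to show that this non-uniformity is confined to a bounded number of scales.

Section 2 bounds the bias of orthogonalized moments. Section 3 gives the estimator and the main theorem. Section 4 treats dependent data, section 5 gives the lower bounds, and section 6 discusses variations and limitations. Proofs are in Appendix A.

## 2 Identification and Orthogonalization

### 2.1 Neyman Orthogonalization

Let $\theta=(\beta,\delta)\in\Theta=B\times D$, where $B$ is a compact interval and $D\subset\mathbb R^J$ is compact. Let $g(\theta)=E[g(X,\theta)]\in\mathbb R^Q$, $G(\theta)=\partial_\theta g(\theta)$, and $\Sigma(\theta)=\operatorname{Var}(g(X,\theta))$. Throughout, $Q$ and $B$ are fixed, $g$ and $\Sigma$ are continuously differentiable near $\Theta$, $\Sigma$ is positive definite, and

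$$\{\theta\in\Theta:g(\theta)=0\}=\{\beta_0\}\times D_0,\qquad D_0\neq\emptyset,\quad \beta_0\in\operatorname{int}B.$$

Unmarked norms are Euclidean or operator norms, and $e_1$ is the first coordinate vector.

For $\eta\in\mathbb R^Q$, the variable $\beta+\eta'g(X,\theta)$ estimates $\beta_0$ with bias and variance

$$L(\theta,\eta)=\beta-\beta_0+\eta'g(\theta),\qquad \sigma^2(\theta,\eta)=\eta'\Sigma(\theta)\eta.$$

The gradient of $L$ is $(e_1+G(\theta)'\eta,\ g(\theta))$. It vanishes exactly when the moment conditions hold and $\eta'g$ is orthogonal to $\delta$, with the normalization $\eta'\partial_\beta g=-1$. I measure the failure of these conditions by

$$R(\theta,\eta)=\|g(\theta)\|+\min_{v\in\mathcal N(\delta)}\|e_1+G(\theta)'\eta+(0,v)\|_*,$$

in one of two cases.

- **Case L (fixed dimension).** The norm $\|\cdot\|_*$ is Euclidean and $\mathcal N(\delta)=\mathcal N_D(\delta)$ is the regular normal cone. This is the set of $v$ with $v'(\tilde\delta-\delta)\le o(\|\tilde\delta-\delta\|)$ as $\tilde\delta\to\delta$ in $D$.
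- **Case H (high dimension).** The set $D$ lies in the unit $\ell_1$ ball, $\|\cdot\|_*=\|\cdot\|_\infty$, and $\mathcal N(\delta)=\{0\}$, as in Fry (2025).

The normal cone allows $\beta$ to be identified through the constraints on $\delta$, in which case exact orthogonalization may be impossible.

With $q(\theta)=g(\theta)'\Sigma(\theta)^{-1}g(\theta)$, define

$$V^*=\lim_{\lambda\downarrow0}\ \sup_{\theta\in\Theta:\ 0<q(\theta)\le\lambda}\frac{(\beta-\beta_0)^2}{q(\theta)},\qquad V_0=\lim_{\lambda\downarrow0}\ \inf_{R(\theta,\eta)\le\lambda}\sigma^2(\theta,\eta).$$

I call $V^*$ the information bound. It measures the hardest local perturbation of the model, in the spirit of Donoho and Liu (1991). The quantity $V_0$ is the smallest variance of an orthogonalized moment. If the solution is unique and interior and $G$ has full column rank there, both equal Chamberlain's (1987) bound $e_1'(G'\Sigma^{-1}G)^{-1}e_1$.

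**Lemma 2.1 (Existence of Orthogonal Moments).** In Case L, $V_0\le V^*$.

This is a version of the link between calmness and Lagrange multipliers in optimization (Burke, 1991).

### 2.2 Critical Sample Sizes

Call a set *tame* if it is globally subanalytic. These are the sets generated by products, Boolean operations, and projections from semialgebraic sets and the graphs of analytic functions restricted to compact cubes inside their domains. A function is tame if its graph is.

**Assumption 2.1.** For a class of distributions $\mathcal P$, there are a tame function $h$ and a constant $M\ge1$ such that:

1. In Case L, $D$ is a fixed tame set, and each $P\in\mathcal P$ has $g=h(a,\cdot)$ on a fixed tame open neighborhood of $\Theta$, for some vector $a$. In Case H, $J$ and $D$ may vary with $P$, and $g(\beta,\delta)=h(a,\beta,\mu\delta)$ for some $a$ and some $d\times J$ matrix $\mu$, where $d$ is fixed and $h(a,\cdot)$ is continuously differentiable on $\mathbb R^{1+d}$.
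2. $|\beta-\beta_0|\le M\|g(\theta)\|$ for all $\theta\in\Theta$ and $P\in\mathcal P$.

The researcher need not know $h$, $a$, $\mu$, or $M$. For a single distribution and tame $D$, part 1 holds whenever $g$ is real-analytic near $\Theta$, and part 2 holds for some $M$ if and only if $V^*<\infty$. If $g(x,\cdot)$ is a polynomial of fixed degree, part 1 holds for all distributions at once, with $a$ the vector of expected coefficients. Below, $C$ denotes constants that depend only on $h$, $B$, $M$, and, in Case L, $D$.

**Theorem 2.1 (Adaptivity Without Rates).** Under Assumption 2.1, there are $C$, $N<\infty$, and $\epsilon\in(0,1/4]$ with the following property. Each $P\in\mathcal P$ has numbers $n_1,\dots,n_N\in(0,\infty)$ such that, with

$$W_n(P)=\max_{i\le N}\min\{n/n_i,\ n_i/n\},$$

for all $\theta\in\Theta$, $\eta\in\mathbb R^Q$, $n\ge1$, and $y\ge1$,

$$R(\theta,\eta)\le\frac y{\sqrt n}\quad\Longrightarrow\quad\sqrt n\,|L(\theta,\eta)|\le C(1+\|\eta\|)\,y^{3/2}\,W_n(P)^{\epsilon}.\tag{1}$$

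I call the $n_i$ the critical sample sizes. For fixed $P$, $W_n=O(1/n)$. Every bounded pair that solves the two sets of conditions up to sampling error therefore has bias $o(n^{-1/2})$, whether or not the pairs converge.

### 2.3 Synthetic Control Examples

Let an observation consist of one pre-treatment and one post-treatment period. Unit $0$ is treated, $\mathcal J=\{1,\dots,J\}$ indexes the controls, and $\Delta^J$ is the unit simplex.

**Instrumental variables.** Fry's moments, with instruments $Z$ and $\delta\in\Delta^J$, are

$$g(X,\theta)=\big(Z(Y_0^{pre}-\delta'Y_{\mathcal J}^{pre}),\ \ Y_0^{post}-\beta-\delta'Y_{\mathcal J}^{post}\big).\tag{2}$$

They are affine and $\Theta$ is a polytope. By Hoffman's (1952) error bound, the distance from $\theta\in\Theta$ to the identified set is at most a multiple of $\|g(\theta)\|$. For fixed $J$, identification of the ATT alone thus gives $V^*<\infty$.

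For varying $J$, Case H applies with $\mu=\partial_\delta g$. If $e_1+G'\eta_0=0$ for some $\|\eta_0\|\le M$, then $\beta-\beta_0=-\eta_0'g(\theta)$, so Assumption 2.1 holds whatever the strength of the factors.

A Gaussian version with two controls shows what the $n_i$ represent. Let

$$g(x,\theta)=(x_2-x_1\delta,\ x_4-\beta-x_3\delta),\qquad X\sim N\big((s,\ s\delta_0,\ s\gamma,\ \beta_0+s\gamma\delta_0),\,I_4\big),\tag{3}$$

with $B=[-2,2]$, $\delta_0\in D=[0,1]$, and $|s|,|\gamma|,|\beta_0|\le1$. For $\eta=(\eta_1,1)$, the bias is $s(\eta_1+\gamma)(\delta_0-\delta)$. For bounded $\eta_1$ and interior $\delta$, it is at most of order $\min\{|s|,R^2/|s|\}$. The critical sample size is $s^{-2}$, at which the instrument is weak. Much larger and much smaller samples are both harmless. Theorem 2.1 says that every tame model has a bounded number of such transitions.

**No instruments.** Fry (2025) names the need for instruments as a drawback of (2). Nonlinear moments remove it.

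**Condition 1.** Untreated outcomes are $Y_i=\mu_i'f+\varepsilon_i$, with an unknown number $k\le\bar k$ of factors and known $\bar k$. The shocks have mean zero and are uncorrelated across units and with $f$. Before treatment $E[ff']=I_k$, and after treatment $E[f]=\bar f$. The matrix $\mu=(\mu_0,\dots,\mu_J)$ has norm at most a known $\bar\ell$, and $\mu_0$ is in the convex hull of the other columns. After deleting any $k+\bar k$ columns, its $k$-th singular value is at least $s>0$.

Let $\delta=(\ell,w)$, where $\ell$ is $\bar k\times(J+1)$, $\|\ell\|\le\bar\ell$, $w\in\Delta^J$, and $\ell_0=\sum_jw_j\ell_j$. Use the moments

$$Y_i^{pre}Y_j^{pre}-\ell_i'\ell_j\quad(0\le i<j\le J),\qquad Y_0^{post}-\beta-w'Y_{\mathcal J}^{post}.\tag{4}$$

**Lemma 2.2.** Under Condition 1, the moments (4) satisfy $|\beta-\beta_0|\le(1+4\|\bar f\|/s)\|g(\theta)\|$, where $\beta_0$ is the ATT.

Here $D$ is not convex, and neither $\ell$ nor $w$ need be identified. When $\bar k>k$, spurious loadings of size $n^{-1/4}$ move the moments by only $n^{-1/2}$. Assumption 2.1 holds nevertheless.

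## 3 Recursive Estimation and Inference

Let $\hat g_t$, $\hat G_t$, $\hat\Sigma_t$, and $\hat R_t$ be the sample analogues based on $X_1,\dots,X_t$. Choose $\kappa\ge1$, and for $n\ge4$ set $m=\lfloor\sqrt n\rfloor$. For $t=m,\dots,n-1$, let $(\theta_t,\eta_t)$ minimize

$$\eta'\hat\Sigma_t(\theta)\eta+\frac{\sqrt t}{\kappa}\hat R_t(\theta,\eta)\tag{5}$$

over $\Theta\times\mathbb R^Q$, to within $1/t$. Any measurable choice based on $X_1,\dots,X_t$ will do. One is obtained by searching a countable dense set of triples $(\theta,\eta,v)$ with $v\in\mathcal N(\delta)$.

Let $\hat\sigma_t^2=\eta_t'\hat\Sigma_t(\theta_t)\eta_t$, replaced by $1$ if it is zero. With all sums over $m\le t<n$, define

$$\tilde\beta=\frac{\sum_t\hat\sigma_t^{-1}\big(\beta_t+\eta_t'g(X_{t+1},\theta_t)\big)}{\sum_t\hat\sigma_t^{-1}},\qquad \hat s=\frac{\sqrt{n-m}}{\sum_t\hat\sigma_t^{-1}},\qquad T_n=\frac{\tilde\beta-\beta_0}{\hat s}.$$

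Sampling error enters through

$$\mathcal E_t=\sqrt t\,\sup_{\theta\in\Theta}\Big(\|\hat g_t-g\|+\|\hat\Sigma_t-\Sigma\|+\sup_{\|\eta\|\le1}\|(\hat G_t-G)'\eta\|_*\Big).$$

**Assumption 3.1.** For each $P\in\mathcal P$:

1. The $X_t$ are i.i.d. and $g(x,\cdot)$ is continuously differentiable. For all $\theta\in\Theta$, $E\|g(X,\theta)\|^4\le M$, $\|\partial_\beta g(\theta)\|\le M$, and $\Sigma(\theta)\succeq I/M$.
2. For some $r_J\ge1$, $E[\mathcal E_t^4]\le Mr_J^4$ for all $t$.
3. In Case H, $V_0\le M$.

In Case L, part 2 holds with $r_J=1$ if $g(x,\cdot)$ and its first two derivatives have an envelope with bounded eighth moment on a convex neighborhood of $\Theta$ (van der Vaart and Wellner, 1996, section 2.14). In Case H with affine moments and bounded data, Hoeffding's inequality and a union bound give $r_J=\sqrt{\log(2+J)}$.

**Theorem 3.1 (Asymptotic Normality).** Suppose Assumptions 2.1 and 3.1 hold and $\kappa\ge r_J$.

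(a) For every $P\in\mathcal P$ and $n\ge4$,

$$\sup_x|P(T_n\le x)-\Phi(x)|\le C\kappa\big(n^{-1/8}+W_n(P)^{\epsilon/2}\big).$$

(b) Along any sequence in $\mathcal P$ with $\kappa n^{-1/8}\to0$,

$$\tilde\beta-\beta_0=O_p(\kappa/\sqrt n),\qquad n\hat s^2\le V_0+O_p(r_J/\kappa)+o(1).$$

(c) In Case L, if $P$ is fixed, $\kappa\to\infty$, and $\kappa=n^{o(1)}$, then

$$\sqrt n(\tilde\beta-\beta_0)\overset d\to N(0,V_0),\qquad n\hat s^2\overset p\to V_0,\qquad 0<V_0\le V^*.$$

With $\kappa$ fixed, the estimator is uniformly $\sqrt n$-consistent, including at the critical sample sizes. The interval $\tilde\beta\pm z_{1-\alpha/2}\hat s$ has exact limiting coverage at every fixed $P$. It also has exact limiting coverage along every drifting sequence $P_n$, unless some ratio $n/n_i(P_n)$ has a limit point in $(0,\infty)$. Letting $\kappa$ grow slowly weakens the uniform rate by the factor $\kappa$ and delivers the variance $V_0$.

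### 3.1 Synthetic Control Examples Continued

The calculations in subsection 2.3 give the following.

**Corollary 3.1.** Suppose Assumptions 3.1.1 and 3.1.2 hold. For fixed $J$, Theorem 3.1 applies to (2) whenever the ATT is identified, and to (4) under Condition 1. For varying $J$, bounded data, and bounded $\eta_0$, parts (a) and (b) apply to (2) with $\kappa=\sqrt{\log(2+J)}$ and constants free of $J$.

In the last case, the weights may be dense and the factors arbitrarily weak. For a given tolerance, the sample sizes at which the coverage error exceeds it span only $O(\log\log J)$ doublings of $n$.

## 4 Regularized Estimation and Fixed-Smoothing

I now return to the full-sample estimator of Fry (2025). The data may be dependent, each moment may be averaged over its own block of periods, and $n$ is the shortest block length. The function $g$ and the set $D$ are fixed and tame. The cone $\mathcal N$ may be $\{0\}$ or $\mathcal N_D$, and $\eta$ ranges over a closed set $H$. Write $z=(\theta,\eta)$ and

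$$S_0=\bigcap_{\lambda>0}\operatorname{cl}\{z\in\Theta\times H:R(z)\le\lambda\}.$$

Fix basis functions $\phi_1,\dots,\phi_K$. The $j$-th entry of $\hat g^{(k)}(\theta)$ is the average of $\phi_k(t/T)(g_{j,t}(\theta)-\hat g_j(\theta))$ over that moment's block $t=1,\dots,T$.

**Assumption 4.1.**

1. The penalty $f$ is continuous, has bounded sublevel sets, and has a unique minimizer $z_0=(\theta_0,\eta_0)$ on $S_0\ne\emptyset$.
2. The pair $\hat z=(\hat\theta,\hat\eta)$ minimizes $f$, up to $o_p(1)$, over a set that contains $\{\hat R\le\lambda_n\}$ and is contained in $\{\hat R\le\bar\lambda_n\}$. Here $\sqrt n\lambda_n\to\infty$ and $\lambda_n\le\bar\lambda_n\le n^{-1/2+o(1)}$.
3. $\sup_\theta\|\hat G-G\|=O_p(n^{-1/2})$. Also, $\sqrt n(\hat g-g,\hat g^{(1)},\dots,\hat g^{(K)})$ converges weakly, in the supremum norm, to $K+1$ independent copies of a continuous centered Gaussian process with nonsingular variance at $\theta_0$.

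Part 3 is a process version of the usual fixed-smoothing condition (Sun, 2013). When $\mathcal N=\mathcal N_D$ and $H=\mathbb R^Q$, Lemma 2.1 shows that $V^*<\infty$ implies $S_0\ne\emptyset$. Uniqueness then holds for $f(z)=\|z-c\|^2$ and almost every $c$, because almost every point has a unique nearest point in a closed set.

**Proposition 4.1 (Fixed-Smoothing Results).** Let $\check\beta=\hat\beta+\hat\eta'\hat g(\hat\theta)$ and $\hat V=(n/K)\sum_{k=1}^K(\hat\eta'\hat g^{(k)}(\hat\theta))^2$. Under Assumption 4.1,

$$\sqrt n(\check\beta-\beta_0)=\sqrt n\,\eta_0'\hat g(\theta_0)+o_p(1),\qquad \sqrt n(\check\beta-\beta_0)/\hat V^{1/2}\overset d\to t_K.$$

When $\hat g$ is linear in $\beta$ and $\hat\eta'\partial_\beta\hat g=-1$, $\check\beta$ is exactly Fry's orthogonalized estimator.

## 5 Necessity of the Conditions

Call confidence sets $\mathcal C_n$ *honest near $P$* if they cover $\beta_n$ with limiting probability at least $1-\alpha$ along every sequence $(P_n,\theta_n)$ with $\theta_n\in\Theta$, $E_{P_n}g(X,\theta_n)=0$, and $\|dP_n/dP-1\|_\infty\to0$.

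**Proposition 5.1 (The Information Bound).** If Assumption 3.1.1 holds at $P$ and $\mathcal C_n$ is honest near $P$, then for every $x>0$,

$$\limsup_nP\Big(\sqrt n\sup_{b\in\mathcal C_n}|b-\beta_0|\ge x\Big)\ge\Phi\big(z_{1-\alpha}-x/\sqrt{V^*}\big).$$

In particular, $V^*=\infty$ rules out honest inference at the $\sqrt n$ rate. In Case L, Theorem 3.1 thus covers every tame distribution satisfying Assumption 3.1 at which such inference is possible.

**Proposition 5.2 (Critical Sample Sizes).** In model (3), suppose an estimator satisfies $\sqrt n(\hat\beta_n-\beta_0)=O_p(1)$ uniformly over the model. Then

$$\liminf_n\ \sup_P|P(\hat\beta_n\le\beta_0)-1/2|>0,$$

and $\hat\beta_n$ is not asymptotically linear at $s=\beta_0=0$.

No choice of standard error can make such an estimator uniformly normal, so the term $W_n$ in Theorem 3.1 cannot be dropped. The second conclusion explains why (5) does not force the nuisance estimates to converge. Doing so gives asymptotic linearity, as in Proposition 4.1, and sacrifices the uniform rate. The proof adapts arguments of Andrews (2012) and Hirano and Porter (2012). Graham and Rotnitzky (2026) establish related irregularity in inverse problems.

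**Proposition 5.3 (Smoothness Is Not Enough).** There is a Gaussian model with $Q=2$, $D$ an interval, and infinitely differentiable moments that satisfies Assumptions 2.1.2 and 3.1, with $V^*\le10$ everywhere, in which no estimator satisfies both

$$\sqrt n(\hat\beta_n-\beta_0)=O_p(1)\quad\text{and}\quad P(\hat\beta_n\le\beta_0)\to1/2$$

at every fixed $P$.

Without tameness, even pointwise normal inference at the $\sqrt n$ rate can therefore be impossible. The proof uses a category argument in the tradition of Le Cam and Schwartz (1960).

## 6 Variations and Limitations

Some infinite-dimensional nuisance parameters reduce to Case L. Suppose the moments are $\int g(X,\beta,\gamma,u)\,\pi(du)$, where $\pi$ is an unrestricted distribution on a compact tame set and the expected integrand is tame. Examples are mixture models and an SCE with a continuum of control types. By Carathéodory's theorem, distributions with $Q+1$ atoms generate the same pairs $(\beta,g)$, so Assumption 2.1.2 is unchanged. The parametrization by atoms and masses is singular when atoms coincide or masses vanish, which Theorem 3.1 allows. Moment inequalities can be included through slack variables, provided that $\beta$ remains point-identified.

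Several limitations remain. Theorem 3.1 assumes independent observations, and the result for dependent data is pointwise and has fixed $J$. The constants are not explicit. The critical sample sizes are unknown, and the interval can undercover near them. Finally, (5) is generally a nonconvex problem, and I do not address its computation.

## Appendix A

Lemmas A1 and A2 are stated and proved at the end.

**Proof of Lemma 2.1.** Assume $V^*<\infty$ and take $r>r'>\sqrt{V^*}$. Choose $q_0>0$ so that $|\beta-\beta_0|\le r'\sqrt q$ and $\beta\in\operatorname{int}B$ on the compact set $\{\theta\in\Theta:q\le q_0\}$. For $\tau>0$, let $\theta_\tau$ minimize $\beta+r\sqrt{q+\tau^2}$ on this set. Comparison with a point of the identified set gives $(r-r')\sqrt{q(\theta_\tau)}\le r\tau$. For small $\tau$, $\theta_\tau$ is therefore a local minimizer on $\Theta$, so

$$-e_1-\frac{r\nabla q}{2\sqrt{q+\tau^2}}\in\{0\}\times\mathcal N_D(\delta_\tau).$$

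Set $\eta_\tau=r\Sigma^{-1}g/\sqrt{q+\tau^2}$, evaluated at $\theta_\tau$. Since $\nabla q=2G'\Sigma^{-1}g+O(q)$, we have $R(\theta_\tau,\eta_\tau)=O(\tau)$ and $\sigma^2(\theta_\tau,\eta_\tau)\le r^2$. Let $\tau\downarrow0$ and then $r\downarrow\sqrt{V^*}$. ∎

**Proof of Theorem 2.1.** Put $\bar g=(\beta-\beta_0,g)$. Given $(\theta,\eta)$, let $\nu=(1,\eta)/\|(1,\eta)\|$. Then $|L|\le(1+\|\eta\|)|\nu'\bar g|$ and $|\nu'\bar g|\le\|\bar g\|\le(1+M)\|g\|$.

In Case L, apply Lemma A1 to the functions $(\theta,\nu)\mapsto\nu'\bar g(\theta)$ on $\mathcal Z=\Theta\times\{\|\nu\|\le1\}$. They are indexed by $(a,\beta_0)$, where $a$ ranges over the tame set on which $h(a,\cdot)$ is continuously differentiable. If $v\in\mathcal N_D(\delta)$, every positive multiple of $(0,v,0)$ is normal to $\mathcal Z$. Hence our point $(\theta,\nu)$ is $(1+M)R(\theta,\eta)$-critical.

In Case H, choose $\operatorname{rank}(\mu)$ columns of $\mu$ that span the largest volume. Pad them with zero columns to form a $d\times d$ matrix $A$. By Cramer's rule, every column of $\mu$ lies in $A[-1,1]^d$. Since $\|\delta\|_1\le1$, we have $\mu\delta=Au$ for some $u\in[-1,1]^d$. Apply Lemma A1 to

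$$(\beta,u,\nu)\mapsto\nu'\big(\beta-\beta_0,\ h(a,\beta,Au)\big)\quad\text{on }B\times[-1,1]^d\times\{\|\nu\|\le1\},$$

indexed by $(a,A,\beta_0)$. This family does not depend on $J$. At our point, each derivative in $u$ is either zero or one of the derivatives of $\nu'\bar g$ in $\delta$. The point is therefore $CR(\theta,\eta)$-critical.

In both cases, the point is $\lambda$-critical and $|\nu'\bar g|\le\lambda$ for $\lambda=Cy/\sqrt n$, with $C\ge1$. Set $n_i=s_i^{-2}$. Then $\min\{\lambda/s_i,s_i/\lambda\}\le CyW_n^{1/2}$, and Lemma A1 gives

$$|\nu'\bar g|\le Cn^{-1/2}y^{1+1/p}W_n^{1/(2p)}.$$

Since $p\ge2$, (1) follows with $\epsilon=1/(2p)$. ∎

**Proof of Lemma 2.2.** The argument is a quantitative form of the row-deletion argument of Anderson and Rubin (1956). The true loadings, padded with zeros, solve (4) at $\beta_0$. For any $\theta\in\Theta$, write $\mu'\mu-\ell'\ell=\Psi+F$, where $\Psi$ is diagonal and $F$ has zero diagonal. Then $\|F\|\le\sqrt2\|g\|$.

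The matrix $\Psi+F$ has rank at most $k+\bar k$. By Weyl's inequality, at most $k+\bar k$ entries of $\Psi$ exceed $\|F\|$ in absolute value. Let $I$ index the others, and let $v=(1,-w)$, so that $\ell v=0$ and $\|v\|\le\sqrt2$. Then

$$s\|\mu v\|\le\|\mu_I'\mu v\|=\|((\Psi+F)v)_I\|\le2\|F\|\|v\|\le4\|g\|.$$

The last moment equals $\beta_0-\beta+\bar f'\mu v$, which gives the claim. ∎

**Proof of Theorem 3.1.** We may assume $\kappa n^{-1/8}\le1$. In Case L, Lemma 2.1 gives $V_0\le V^*\le M^{5/2}$, so $V_0\le C$ in both cases.

Let $U_t=1+\mathcal E_t/\kappa$, so that $E[U_t^4]\le C$. For a constant $c\in(0,1)$ chosen below, let $\mathcal G_t=\{\kappa U_t\le c\sqrt t\}$. This event belongs to $\mathcal F_t=\sigma(X_1,\dots,X_t)$. By Markov's inequality,

$$P\Big(\bigcup_{t\ge m}\mathcal G_t^c\Big)\le C\kappa^4\sum_{t\ge m}t^{-2}\le C\kappa^4n^{-1/2}\le C\kappa n^{-1/8}.\tag{6}$$

*Step 1: the nuisance estimates.* For all $(\theta,\eta)$,

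$$|\hat R_t-R|\le(1+\|\eta\|)\mathcal E_t/\sqrt t,\qquad|\eta'\hat\Sigma_t\eta-\sigma^2|\le\|\eta\|^2\mathcal E_t/\sqrt t.\tag{7}$$

Evaluate (5) along a deterministic sequence with $R\to0$ and $\sigma^2\to V_0$. Along it, $\limsup\|\eta\|^2\le MV_0$. On $\mathcal G_t$ we have $\kappa\le\sqrt t$, so

$$\eta_t'\hat\Sigma_t(\theta_t)\eta_t+\frac{\sqrt t}\kappa\hat R_t(\theta_t,\eta_t)\le V_0+\frac{C\mathcal E_t}\kappa+\frac1t\le C_1U_t,\tag{8}$$

with $C_1$ free of $c$. Take $c=\min\{1/(2M),1/(2C_1)\}$. On $\mathcal G_t$, it follows that

$$\hat\Sigma_t\succeq I/(2M),\qquad\|\partial_\beta\hat g_t\|\le M+1,\qquad|1+\eta_t'\partial_\beta\hat g_t(\theta_t)|\le\hat R_t(\theta_t,\eta_t)\le1/2.$$

Hence $\|\eta_t\|\ge1/(2M+2)$. Combining this with (7) and (8), on $\mathcal G_t$,

$$1+\|\eta_t\|\le C\hat\sigma_t\le CU_t^{1/2},\qquad\|g(\theta_t)\|\le\frac{C\kappa U_t}{\sqrt t},\qquad R(\theta_t,\eta_t)\le\frac{C\kappa U_t^{3/2}}{\sqrt t}.\tag{9}$$

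*Step 2: decomposition.* Let $n'=n-m\ge n/2$ and define

$$\xi_t=1_{\mathcal G_t}\frac{\eta_t'(g(X_{t+1},\theta_t)-g(\theta_t))}{\hat\sigma_t},\qquad\bar\xi_n=\frac1{\sqrt{n'}}\sum_t\xi_t,\qquad b_n=\frac1{\sqrt{n'}}\sum_t1_{\mathcal G_t}\frac{L(\theta_t,\eta_t)}{\hat\sigma_t}.$$

Outside the event in (6), $T_n=\bar\xi_n+b_n$.

*Step 3: the martingale.* We have $E[\xi_t\mid\mathcal F_t]=0$. By (7) and (9), $E[\xi_t^4]\le C$ and

$$|E[\xi_t^2\mid\mathcal F_t]-1|\le C\mathcal E_t/\sqrt t+1_{\mathcal G_t^c}\le C\kappa U_t/\sqrt t.$$

By Minkowski's inequality, the average conditional variance is within $C\kappa/\sqrt n$ of one in $L^2$.

Haeusler (1988, Theorem 1) shows that, for martingale differences $\zeta_t$ with conditional variances $v_t$, the Kolmogorov distance between $\sum\zeta_t$ and $N(0,1)$ is at most a universal multiple of $(\sum E\zeta_t^4+E|\sum v_t-1|^2)^{1/5}$. For $\bar\xi_n$, this is at most $C(\kappa^2/n)^{1/5}\le C\kappa n^{-1/8}$.

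*Step 4: the bias.* Apply (1) with $y=C\kappa U_t^{3/2}\sqrt{n/t}$. By (9),

$$E|b_n|\le C\kappa^{3/2}W_n^\epsilon\,\frac1n\sum_t(n/t)^{3/4}E[U_t^{9/4}]\le C\kappa^{3/2}W_n^\epsilon.$$

Adding $b_n$ increases the Kolmogorov distance from $N(0,1)$ by at most $\inf_{x>0}\{x+P(|b_n|>x)\}\le2\sqrt{E|b_n|}$. Together with (6) and Step 3, this proves (a).

*Step 5: rate and variance.* Assumption 2.1.2 gives $|L|\le(M+\|\eta\|)\|g\|$. By (9), $E|b_n|\le C\kappa$, so $T_n=O_p(\kappa)$. The quantity $\sqrt{n'}\hat s$ is the harmonic mean of the $\hat\sigma_t$. Outside the event in (6), (8) therefore gives

$$n'\hat s^2\le\frac1{n'}\sum_t\hat\sigma_t^2\le V_0+\frac1m+\frac C{n'\kappa}\sum_t\mathcal E_t.$$

This proves (b).

For (c), take any sequence $t=t_n\in[m,n)$. By (9), $R(\theta_t,\eta_t)\overset p\to0$. The definition of $V_0$ and (7) then give $\hat\sigma_t^2\ge V_0-o_p(1)$, while (8) gives $\hat\sigma_t^2\le V_0+o_p(1)$. Since $1_{\mathcal G_t}/\hat\sigma_t\le C$, we obtain $V_0>0$ and

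$$\max_{m\le t<n}E\big|1_{\mathcal G_t}/\hat\sigma_t-V_0^{-1/2}\big|\to0.$$

Thus $n\hat s^2\overset p\to V_0$. Finally, $W_n=O(1/n)$, so (a) gives $T_n\overset d\to N(0,1)$. ∎

**Proof of Proposition 4.1.** Choose deterministic $z_n\to z_0$ with $R(z_n)\le\lambda_n/2$. With probability approaching one, $z_n$ is feasible, so $f(\hat z)\le f(z_0)+o_p(1)$. Hence, with probability approaching one, $\|\hat\eta\|\le\bar\eta$ for a constant $\bar\eta$, and $R(\hat z)\le2\bar\lambda_n$.

For any open $O\ni z_0$, the compact sets $(\operatorname{cl}\{R\le\lambda\}\cap\{f\le f(z_0)+\lambda\})\setminus O$ decrease to the empty set as $\lambda\downarrow0$. One of them is therefore empty. It follows that $\hat z\overset p\to z_0$ and $L(\hat z)\overset p\to0$.

Apply Lemma A1 to the single function $L$ on $\Theta\times\{\|\eta\|\le\bar\eta\}$. With probability approaching one, $\hat z$ is $C\bar\lambda_n$-critical. For $\lambda=\max\{C\bar\lambda_n,|L(\hat z)|\}$, the lemma gives $|L(\hat z)|\le C'\lambda^{1+1/p}$, where $C'$ depends on $L$. Since $\lambda\overset p\to0$, this forces $|L(\hat z)|<\lambda$, and so $\lambda=C\bar\lambda_n$, with probability approaching one. Therefore $L(\hat z)=O_p(\bar\lambda_n^{1+1/p})=o_p(n^{-1/2})$.

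Now $\check\beta-\beta_0=L(\hat z)+\hat\eta'(\hat g-g)(\hat\theta)$. Stochastic equicontinuity gives the stated expansion and allows $\hat z$ to be replaced by $z_0$ in $\hat V$. Because $\eta_0'\partial_\beta g(\theta_0)=-1$, we have $\eta_0\ne0$. The statistic thus converges to $\zeta_0/(K^{-1}\sum_{k=1}^K\zeta_k^2)^{1/2}$ with independent standard normal $\zeta_k$. ∎

**Proof of Proposition 5.1.** Since $g$ is Lipschitz in $\beta$, $V^*>0$. Choose $\theta_k\to\theta_*$ with $q_k=q(\theta_k)\to0$ and $(\beta_k-\beta_0)^2/q_k\to V^*$. Identification gives $\beta_k\to\beta_0$. Let $n(k)=\lceil x^2/(\beta_k-\beta_0)^2\rceil$, so that $n(k)\to\infty$ and $n(k)q_k\to x^2/V^*$.

Fix $\tau>0$. Let $\psi(X)$ be a bounded, mean-zero approximation to $g(X,\theta_*)$ in $L^2$, and set

$$A_k=E[g(X,\theta_k)\psi(X)'],\qquad u_k=-\psi(X)'A_k^{-1}g(\theta_k).$$

Continuity and the fourth-moment bound give $g(X,\theta_k)\to g(X,\theta_*)$ in $L^2$. For a close enough approximation and large $k$, both $A_k$ and $E[\psi\psi']$ are therefore close to $\Sigma(\theta_*)$. Hence $E[u_k^2]\le(1+\tau)q_k$ and $\|u_k\|_\infty\to0$. The law $dP_k=(1+u_k)dP$ satisfies $E_{P_k}g(X,\theta_k)=0$.

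Along a subsequence, $n(k)E[u_k^2]\to v\le(1+\tau)x^2/V^*$. By a Taylor expansion and Lindeberg's theorem, the log likelihood ratio for $n(k)$ observations converges under $P$ to $N(-v/2,v)$. The test $1\{\beta_k\notin\mathcal C_{n(k)}\}$ has asymptotic level $\alpha$ under $P_k$. The Neyman–Pearson lemma gives

$$\liminf_kP(\beta_k\in\mathcal C_{n(k)})\ge\Phi(z_{1-\alpha}-\sqrt v).$$

Since $\sqrt{n(k)}|\beta_k-\beta_0|\ge x$ and $\tau$ is arbitrary, the result follows. ∎

**Proof of Proposition 5.2.** Let $\pi_n(u)$ be the probability that $\hat\beta_n\le0$ when $E[X]=u/\sqrt n$. By sufficiency, it is a power function in the sense of Lemma A2. Uniform tightness gives $x>0$ such that $\pi_n(0,0,0,-x)\ge3/4$ for large $n$.

If the first claim fails, Lemma A2 gives a limit $\pi$ with $\pi(0,0,0,-x)\ge3/4$ and

$$\pi(s,s\delta,s\gamma,s\gamma\delta)=1/2\quad\text{for all }s\in\mathbb R,\ \delta\in[0,1],\ |\gamma|\le1.$$

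By analyticity, this identity holds for all real $s,\delta,\gamma$. Take $\delta=\gamma\to\infty$ and $s=-x/\gamma^2$. Then $\pi(0,0,0,-x)=1/2$, a contradiction.

If $\hat\beta_n$ were asymptotically linear at mean zero, Le Cam's third lemma would give $\sqrt n\hat\beta_n\overset d\to N(c'u,\sigma^2)$ under mean $u/\sqrt n$, for fixed $c$ and $\sigma^2$. By scaling $u$, uniform tightness forces $c'u=0$ for all the vectors displayed above, and $c'(0,0,0,1)=1$. This is impossible, because those vectors span $\mathbb R^4$. ∎

**Proof of Proposition 5.3.**

*Step 1: a function with kinks at infinitely many scales.* Let $r_k=k^{-1}10^{-k^2}$, so that $2\sum_{l>k}l^2r_l\le r_k/2$. Define

$$\mathcal K=\Big\{\sum_{k\ge1}r_kj_k:\ j_k\in\mathbb Z,\ |j_k|\le k^2\Big\},\qquad F\Big(\sum_kr_kj_k\Big)=\sum_kr_k|j_k|.$$

Suppose two digit sequences first differ at position $k$, by $e\ge1$. The points then differ by at least $r_ke/2$, and the values by at most $3r_ke/2$. So $F$ is well defined and $3$-Lipschitz on the compact set $\mathcal K$. Extend it affinely across the gaps of $\mathcal K$.

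A cylinder is a subset of $\mathcal K$ obtained by fixing the first $k$ digits. There are $N_k\le(3k^2)^k$ of these, each of diameter at most $r_k/2$, so $\mathcal K$ has measure zero. List the gaps $I_1,I_2,\dots$ in order of the level at which they appear, with lengths $l_i$ and slopes $\gamma_i$. A gap of level $k$ has $i\le N_k$ and $l_i\le r_k$. Hence $i^pl_i\to0$ for every $p$.

*Step 2: a smooth parametrization.* Let $t_i$ be the sum of $j^{-2}$ over gaps $I_j$ to the left of $I_i$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $x_-=\min\mathcal K$, set

$$a(\delta)=x_-+\sum_il_i\,\chi(i^2(\delta-t_i)),\qquad c(\delta)=F(x_-)+\sum_i\gamma_il_i\,\chi(i^2(\delta-t_i)).$$

Both series converge uniformly with all their derivatives. Since $\mathcal K$ is null and $F$ is Lipschitz, $a$ maps $[t_i,t_i+i^{-2}]$ onto $\operatorname{cl}I_i$, and $c=F\circ a$ there. These intervals have disjoint interiors and full measure in $D=[0,\pi^2/6]$. By continuity, $c=F\circ a$ on $D$ and $a(D)$ is the convex hull of $\mathcal K$.

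Take $B=[-2,2]$ and $g(x,\theta)=(x_1-a(\delta),\ x_2-\beta-c(\delta))$. For $x\in\mathcal K$ and $|b|\le1$, let $P_{x,b}=N((x,b+F(x)),I_2)$. Then $\beta_0=b$ and $|\beta-b|\le3|g_1|+|g_2|$, so $V^*\le10$. Assumption 3.1 is immediate.

*Step 3: impossibility.* Suppose an estimator has both properties at every $P_{x,b}$. For integers $m\ge1$, the sets

$$\big\{(x,b):\ P_{x,b}(\sqrt n|\hat\beta_n-b|\le m)\ge3/4\ \text{ for all }n\ge m\big\}$$

cover $\mathcal K\times[-1,1]$. They are closed, because each probability is upper semicontinuous in $(x,b)$. By Baire's theorem, one of them contains $\mathcal K_1\times I$ for a cylinder $\mathcal K_1$ and an open interval $I$. Fix this $m$ and some $b\in I$.

Let $\tau>0$. A second application of Baire's theorem gives a cylinder $\mathcal K_2\subset\mathcal K_1$ and an integer $m'$ such that $|P_{x,b}(\hat\beta_n\le b)-1/2|\le\tau$ for all $x\in\mathcal K_2$ and $n\ge m'$. Let $x_0\in\mathcal K_2$ have all its free digits equal to zero. For large $k$ and integers $|j|\le k^2$,

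$$x_0+r_kj\in\mathcal K_2,\qquad F(x_0+r_kj)=F(x_0)+r_k|j|.$$

Use the sample size $n=(kr_k)^{-2}$. Let $\pi_k(u)$ be the probability that $\hat\beta_n\le b$ when the mean is $(x_0,b+F(x_0))+u/\sqrt n$. Then $|\pi_k(j/k,j/k)-1/2|\le\tau$ for $0\le j\le k^2$. At $u=(-m,-m)$, the true parameter is $b-2m/\sqrt n\in I$, so $\pi_k(-m,-m)\ge3/4$ for large $k$.

Apply Lemma A2 as $k\to\infty$, and again as $\tau\downarrow0$, noting that $m$ does not depend on $\tau$. The limit is analytic, equals $1/2$ at $(t,t)$ for all $t\ge0$, and is at least $3/4$ at $(-m,-m)$. This is a contradiction. ∎

**Lemma A1 (Uniform Gradient Inequality).** Let $\mathcal Z\subset\mathbb R^k$ be compact and tame. Let $F(a,z)$ be tame, with each $F_a=F(a,\cdot)$ continuously differentiable near $\mathcal Z$. Call $z\in\mathcal Z$ *$\lambda$-critical* if $\|\nabla F_a(z)+v\|\le\lambda$ for some $v\in\mathcal N_{\mathcal Z}(z)$, and let

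$$\omega_a(\lambda)=\sup\{|F_a(z)|:\ z\text{ is }\lambda\text{-critical},\ |F_a(z)|\le\lambda\},\qquad\sup\emptyset=0.$$

There are $C$, $N$, and $p\ge2$ such that each $a$ has $s_1,\dots,s_N\in(0,\infty)$ with

$$\omega_a(\lambda)\le C\lambda\max_{i\le N}\min\{\lambda/s_i,\ s_i/\lambda\}^{1/p}\quad\text{for all }\lambda>0.$$

**Proof.** I use four standard facts (van den Dries and Miller, 1996, sections 2 and 4).

1. Sets defined from tame sets by first-order formulas are tame.
2. A tame family of nonempty sets has a tame selection.
3. For a tame family of maps $(0,\infty)\to\mathbb R^l$, there is $N$ such that, after removing at most $N$ points, each map is continuously differentiable with monotone coordinates on every remaining interval.
4. A tame function on $(0,1]$ is $O(x^{-p})$ as $x\downarrow0$, for some $p$.

*Step 1: an integral bound.* By fact 1, $\omega_a(\lambda)$ is tame in $(a,\lambda)$. Where it is positive, use fact 2 to select a $\lambda$-critical point $z_a(\lambda)$ with $\omega_a(\lambda)/2\le|F_a(z_a(\lambda))|\le\lambda$. Elsewhere, let $z_a(\lambda)$ be a fixed point of $\mathcal Z$.

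Apply fact 3 to $(z_a,1\{\omega_a>0\})$. It splits $(0,\infty)$ into a bounded number of intervals $(l,r)$. On each, either $\omega_a=0$, or $z_a$ is a continuously differentiable selection with monotone coordinates. In the second case, $\int_l^r\|\dot z_a\|\le k\operatorname{diam}\mathcal Z$.

The curve stays in $\mathcal Z$ in both directions, so $v'\dot z_a(u)=0$ for every $v\in\mathcal N_{\mathcal Z}(z_a(u))$. Hence $|\frac d{du}F_a(z_a(u))|\le u\|\dot z_a(u)\|$. Since $|F_a(z_a(u))|\le u$, integrating from $l$ gives

$$\omega_a(\lambda)\le2l+2\int_l^\lambda u\|\dot z_a(u)\|\,du,\qquad l<\lambda<r.$$

By Fubini's theorem, $\int_l^r\omega_a(\lambda)\lambda^{-2}d\lambda\le2+2k\operatorname{diam}\mathcal Z$. Sum over the intervals and write $\rho_a(\lambda)=\omega_a(\lambda)/\lambda\in[0,1]$. For a constant $C_0$ free of $a$,

$$\int_0^\infty\rho_a(\lambda)\,\frac{d\lambda}\lambda\le C_0.\tag{10}$$

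*Step 2: improvement to a power.* For $x\in(0,1]$, let

$$\Gamma(x)=\sup\{r/l:\ 0<l\le r<\infty,\ \text{and }\rho_a\ge x\text{ on }(l,r)\text{ for some }a\}.$$

By (10), $\Gamma(x)\le e^{C_0/x}$. So $\Gamma$ is finite, nonincreasing, and tame. Fact 4 gives $C\ge1$ and $p\ge2$ with $\Gamma(x)\le Cx^{-p}$ on $(0,1]$.

*Step 3: the scales.* Apply fact 3 to $\rho_a$, and let $s_1,\dots,s_N$ be the removed points, adding arbitrary ones if needed. The claim is immediate if $\lambda$ is one of them or if $\rho_a(\lambda)=0$.

Otherwise, by monotonicity, $\rho_a\ge\rho_a(\lambda)>0$ between $\lambda$ and one endpoint of its interval. By (10), that endpoint is neither $0$ nor $\infty$, so it is some $s_i$. Therefore

$$\max\{\lambda/s_i,\ s_i/\lambda\}\le\Gamma(\rho_a(\lambda))\le C\rho_a(\lambda)^{-p},$$

and rearranging completes the proof. ∎

**Lemma A2 (Gaussian Power Functions).** Call $\pi(u)=E[\varphi(u+\zeta)]$ a power function, where $\zeta\sim N(0,I_k)$ and $\varphi$ is measurable with values in $[0,1]$. Power functions are real-analytic. Every sequence of them has a subsequence that converges locally uniformly to a power function.

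**Proof.** The function $e^{\|u\|^2/2}\pi(u)$ is an everywhere finite Laplace transform, so it is analytic. Weak-star sequential compactness of $\{0\le\varphi\le1\}$ in $L^\infty$ gives a subsequence converging pointwise to a power function. Every power function is $1$-Lipschitz, so the convergence is locally uniform. ∎
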